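# MAXIMUM LIKELIHOOD ESTIMATION OF A UNIMODAL DENSITY IN THE PLANE: EXACT LOCALITY AND AGREEMENT

Claude

*Autonomous unpublished manuscript*

The MLE of a bounded orthounimodal density in the plane, with known mode, is shown to be exactly local on compact sets near which both partial derivatives of the density are continuous and non-zero. With probability one, for large $n$, its value at each such point equals that of the estimate computed from a square of half-side $n^{-1/4+\delta}$ about the point. The exponent $1/4$ cannot be improved. If the density is also continuous, with bounded support and a unique mode, then the MLE with unknown mode and a small modal square (of side at least $1/n$) agrees exactly on these sets with the MLE with known mode. The $L_p$ error over a rectangle in such a set is asymptotically normal for $1<p\le2$.

## 1. Introduction

Wegman [18], [19] showed that on the line the MLE of a unimodal density with unknown mode eventually coincides, away from the modal interval, with the MLE with known mode. The limit theorem of Rao [14] therefore carries over. Bickel and Fan [3] obtained related results for other estimates of the mode. Wegman's proof finds a jump common to the two estimates, beyond which they solve the same problem.

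The MLE in the plane was described by Robertson [15], Sager [16] and Polonik [13]. Gao and Wellner [6] bounded its Hellinger rate, and risk bounds for the corresponding regression estimate appear in [4] and [8]. Han and Zhang [9] found limit distributions for a different estimate, built from rectangles. We know of no published analogue of Wegman's theorem for the planar MLE. Its level sets are bounded by staircases, each determined by an optimization along its whole length. Two staircases might run side by side without meeting, and a rate of convergence does not exclude this.

We prove that they do meet, at all levels simultaneously, in every stretch of length $n^{-1/4+\delta}$ along which the density has continuous non-zero partial derivatives. This gives exact locality and the planar form of Wegman's theorem (Section 2). It also gives a planar counterpart, for $1<p\le 2$, of the central limit theorem for the $L_1$ error of Grenander's estimate [7] (Section 6).

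Two ideas are borrowed. The first is the argument of Imry and Ma [10] and Aizenman and Wehr [2] for the random field Ising model. We follow Aizenman and Peled [1] in comparing a surface tension with the disagreement between two extreme solutions. The second is Shor's lower bound for up-right matching [17], [11], which we use to show that optimal staircases are not too degenerate at small scales. Otto, Palmieri and Wagner [12] study the optimal value and the regularity of optimal curves in a related Gaussian model.

## 2. Agreement of the estimates

Let $\lambda$ be Lebesgue measure in the plane. Rectangles have sides parallel to the axes, and $Q(z,r)$ is the closed square with center $z$ and half-side $r$. If $I$ is a compact rectangle, possibly degenerate, let $[I,z]$ be the smallest rectangle containing $I$ and $z$. The Borel sets $A$ such that $[I,z]\subset A$ whenever $z\in A$ form a σ-lattice, $\mathscr L(I)$.

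DEFINITION. A density $f$ has *modal rectangle* $I$ if $[f>t]\in\mathscr L(I)$ for every $t$. If $I=\{M\}$, we call $f$ *unimodal at* $M$. Such densities are also called orthounimodal.

Let $Z_1,\dots,Z_n$ be a sample from a distribution $F$ whose density $f$ is unimodal at $M$. Let $N(A)$ be the number of observations in $A$, and put
$$H_t(A)=N(A)-nt\lambda(A).$$
If $g\ge0$ is integrable, and positive and finite at the observations, then
$$n^{-1}\sum_i\log g(Z_i)-\int g\,d\lambda=\int_0^\infty\big\{n^{-1}H_t([g>t])-1_{[t<1]}\big\}\frac{dt}t. \tag{2.1}$$
The likelihood may therefore be maximized one level at a time, as in [13].

Every $A\in\mathscr L(I)$ contains the union of the $[I,Z_i]$ with $Z_i\in A$. So $H_t$ attains its maximum over $\mathscr L(I)$ at such a union. Since $H_t$ is additive, there is a largest maximizing union, $A_t(I)$. It decreases in $t$, and it contains every observation belonging to any maximizer. Define $f_{n,I}$ by
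$$[f_{n,I}\ge t]=A_t(I),\qquad t>0.$$
This is the MLE with modal rectangle $I$. If some $[I,Z_i]$ has area zero, the likelihood is unbounded and $f_{n,I}$ is infinite on a null set, but we keep the definition. We compare three estimates.

* The MLE with known mode is $f_n^*=f_{n,\{M\}}$.
* The MLE with unknown mode is $\hat f_n=f_{n,I}$, where $I$ maximizes the likelihood among squares of a predetermined side $\varepsilon_n$. The likelihood is continuous in $I$. It is increased by moving $I$ toward the smallest rectangle containing the sample, if $I$ misses that rectangle. So a maximizing square exists and meets that rectangle.
* Let $Q$ be a compact rectangle in one of the closed quadrants at $M$. The local estimate $f_n^Q$ is $f_{n,I}$ computed from the observations in $Q$ alone, where $I$ is the corner of $Q$ nearest $M$. The factor $n$ in $H_t$ is unchanged.

Let $U$ be the open set of points near which $f$ is continuously differentiable with both partial derivatives non-zero. It misses the two axes through $M$, and $f>0$ on it. Events hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(n^{-\kappa})$ for every $\kappa$. Such events hold for all large $n$ with probability one.

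**THEOREM 2.1.** *Let $f$ be bounded and unimodal at $M$, let $K\subset U$ be compact, and let $r_n=n^{-1/4+\delta}$ with $0<\delta<1/4$. The following hold w.o.p.*

*(i) $f_n^*(z)=f_n^Q(z)$ for every $z\in K$ and every compact rectangle $Q$ which contains $Q(z,r_n)$ and lies in one quadrant.*

*(ii) For every $t$, each connected component of $[f_n^*=t]$ which meets $K$ has diameter at most $r_n$.*

**THEOREM 2.2.** *Let $f$ be continuous and unimodal at $M$, and let $K\subset U$ be compact.*

*(i) There is an $\varepsilon'>0$ such that, w.o.p., $f_{n,I}=f_n^*$ on $K$ simultaneously for all $I\subset Q(M,\varepsilon')$.*

*(ii) Suppose also that $f$ has bounded support and is unimodal at no point other than $M$. There is an $\varepsilon''>0$ such that, if $1/n\le\varepsilon_n\le\varepsilon''$, then w.o.p. $\hat f_n=f_n^*$ on $K$.*

By Theorem 2.2 (i), any consistent estimate of the mode, however slow, reproduces $f_n^*$ on $K$ with probability tending to one.

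Before giving the proofs we fix some conventions. Treating the quadrants separately, we take $M=0$ and $K$ in the open positive quadrant. Let $K'\subset U$ be a compact neighborhood of $K$ in that quadrant. Near $K'$, the functions $f$, $-\partial f/\partial x$ and $-\partial f/\partial y$ lie between positive constants. The letters $c,C$ denote positive constants independent of $n$, and $n$ is large. Put
$$L=\log n,\qquad w=n^{-1/4}L^4,\qquad \nu=N-nF.$$

Unless the contrary is stated, $N$ will be a Poisson process of intensity $nf$. It has exactly $n$ points with probability at least $cn^{-1/2}$, so whatever holds for it w.o.p. holds w.o.p. for the sample. We discard the null event that two observations share a coordinate.

## 3. Bounds for the empirical measure

A subset of a rectangle is *lower* if, along with each of its points, it contains all points of the rectangle that are coordinatewise smaller or equal. A *corner set* is a lower subset of a rectangle with sides at most $n^3$, or a reflection of one in either or both axes. The *size* of a rectangle $Q$ is $\sigma(Q)=(n\lambda(Q))^{1/2}$.

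**LEMMA 3.1.** *W.o.p., for all rectangles $Q$, bounded or not, and all corner sets $A$,*
$$|\nu(Q)|\le L^{0.55}(nF(Q))^{1/2}+L^2, \tag{3.1}$$
$$|\nu(A)|\le L^4\{(n\lambda(A))^{1/2}+1\}. \tag{3.2}$$

PROOF. Apply Bernstein's inequality to the $O(n^4)$ rectangles determined by the marginal quantiles of orders $i/n$. Every rectangle lies between two of these (or the empty set) whose probabilities differ by $O(1/n)$. This gives (3.1).

Let $A$ be a lower subset of a rectangle of size $\sigma\le n^4$. At stage $j$, divide the rectangle into $4^j$ congruent cells, stopping when $2^j\ge\sigma$. Each ascending diagonal has at most one cell meeting both $A$ and its complement. So $A$ consists of $O(2^j)$ cells from each stage $j$, and parts of $O(\sigma+1)$ cells from the last stage. Since $f$ is bounded, (3.1) gives $|\nu(A)|\le CL^2(\sigma+1)$.

Now measure coordinates from the corner of a corner set $A$, so that $xy\le\lambda(A)$ on $A$. Cut $A$ along the lines $x=2^in^{-4}$, $i\ge0$. There are $O(L)$ pieces, each a lower subset of a rectangle of area at most $\max(\lambda(A),1/n)$. Summing gives (3.2). ∎

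We also need a lower bound. Let $S_m$ be the supremum, over lower subsets $A$ of the unit square, of the number of $m$ independent uniform points in $A$, minus $m\lambda(A)$. Shor's theorem ([17], see also [11]) gives
$$ES_m\ge cm^{1/2}(\log m)^{3/4}. \tag{3.3}$$
It is stated in [17] for the expected number of points left over by a maximum up-right matching, and Hall's theorem converts it to this form. What matters below is that the exponent of the logarithm exceeds $1/2$.

**LEMMA 3.2.** *Fix $\beta>0$ and a compact subset of $U$. W.o.p., every rectangle $Q$ in that set with diameter at most $n^{-1/4}$ and size $\sigma\ge n^\beta$ has a lower subset $A$ with $\nu(A)\ge\sigma L^{0.7}$.*

PROOF. Fix $Q$. By thinning, $N$ contains a homogeneous process on $Q$ with mean count $\mu=n\lambda(Q)\min_Qf$, which is of order $\sigma^2$. Also
$$nF(Q)-\mu\le C\sigma^2n^{-1/4}\le C\sigma.$$
The count of the homogeneous process is within $\sigma L^{0.6}$ of $m=\lfloor\mu\rfloor$ w.o.p. By the bounded differences inequality, $S_m\ge ES_m-\sigma L^{0.6}$ w.o.p. Mapping $Q$ to the unit square and using (3.3), we obtain $\sup_A\nu(A)\ge c\sigma L^{3/4}$ w.o.p.

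This holds simultaneously for the polynomially many rectangles of size at least $n^\beta/2$ with vertices in $n^{-2}\mathbb Z^2$. Any other $Q$ contains one of them, $Q'$, with $n\lambda(Q\setminus Q')\le1$. Extending a lower subset of $Q'$ to one of $Q$ lowers $\nu$ by at most $C$. ∎

**LEMMA 3.3.** *W.o.p., $|g(z)-f(z)|\le w/L$ for all $z\in K'$ and all the following estimates $g$:*

*(a) $g=f_n^*$;*

*(b) $g=f_n^Q$, where $Q\supset Q(z,w)$;*

*(c) $g=f_{n,I}$ with $I\subset Q(0,\varepsilon')$, provided $f$ is continuous and $\varepsilon'>0$ is a sufficiently small constant.*

PROOF. Put $w'=w/L$. Since $n^{1/2}w'^2=L^6$, (3.2) shows that a union $B$ of at most four disjoint corner sets satisfies
$$|\nu(B)|=o(nw'\lambda(B))\qquad\text{if }\lambda(B)\ge cw'^2. \tag{3.4}$$

Suppose $z\in A=[g\ge t]$, where $t=f(z)+w'$. Choose $z'=z-(cw',cw')$ with $f(z')\le t-w'/2$. Let $B$ be the part of $A$ strictly above and to the right of $z'$. Then $A\setminus B$ belongs to the same lattice as $A$, so $H_t(B)\ge0$. On the other hand, $\lambda(B)\ge cw'^2$ and $f\le t-w'/2$ on $B$.

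Since $\lambda(A)\le N(\mathbb R^2)/(nt)\le C$, the part of $B$ outside $[0,n^3]^2$ lies in two strips of width $O(n^{-3})$ adjoining $z'$. The marginal densities are unimodal at $0$, hence bounded away from the origin. By (3.1) these strips hold $O(L^2)$ observations. Applying (3.4) to the rest of $B$ gives $H_t(B)<0$, a contradiction.

Suppose next that $z\notin A=[g\ge t]$, where $t=f(z)-w'$. Choose $z'=(x',y')=z+(cw',cw')$ with $f(z')\ge t+w'/2$. Let $I$ be the modal rectangle used for $g$.

We have $f\ge f(z')$ on $[I,z']$. This is clear in cases (a) and (b). In case (c), $f$ exceeds $f(z')$ by a fixed amount on the segments from $0$ to $(x',0)$ and to $(0,y')$. Uniform continuity then handles the part of $[I,z']$ outside the quadrant.

The set $B=[I,z']\setminus A$ is a union of at most four corner sets, and it contains the square from $z$ to $z'$. By (3.4), $H_t(A\cup[I,z'])>H_t(A)$, again a contradiction. ∎

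Finally, we recall that two Poisson processes with intensities $g_1,g_2$ on a set $S$ have total variation distance at most
$$\Big\{\int_S(g_1^{1/2}-g_2^{1/2})^2\,d\lambda\Big\}^{1/2}. \tag{3.5}$$

## 4. The meeting of level curves

A *path* from $u$ to $v$ on $[a,b]$ is a non-increasing function $\gamma$ with $\gamma(a)=u$ and $\gamma(b)=v$. Write $Z_i=(X_i,Y_i)$. Given a positive function $\rho(x)$, called the *level*, the *value* of $\gamma$ is
$$\#\{i:a<X_i\le b,\ Y_i\le\gamma(X_i)\}-n\int_a^b\rho\gamma\,dx.$$
A *geodesic* is a path of largest value for its end values.

A path may be lowered to the least path with the same ends that counts the same observations. Hence geodesics exist, and at almost every $x$ a geodesic equals $v$ or one of the $Y_i$. The restriction of a geodesic to a subinterval is a geodesic.

The values of $\max(\gamma,\gamma')$ and $\min(\gamma,\gamma')$ have the same sum as those of $\gamma$ and $\gamma'$. This yields a comparison principle. Let $\gamma,\gamma'$ be geodesics of levels $\rho>\rho'$, with the end values of $\gamma$ at most those of $\gamma'$. Comparing $\gamma$ with the minimum and $\gamma'$ with the maximum gives $\int(\rho-\rho')(\gamma-\gamma')^+dx\le0$. Therefore
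$$\gamma\le\gamma'\quad\text{almost everywhere.} \tag{4.1}$$

A number $t$ and an interval $J$ form an *admissible pair* if $f(x,\ell_t(x))=t$ on $J$ for a function $\ell_t$ whose graph lies in $K'$. This function is unique, and $c\le-\ell_t'\le C$. Our main lemma is the following.

**LEMMA 4.1.** *Let $0<\delta<1/4$. The following holds w.o.p., simultaneously for all admissible pairs with $|J|\ge n^{-1/4+\delta}$. Any two geodesics of level $t$ on $J$ which stay within $w/2$ of $\ell_t$ are equal at some point of $J$.*

We need three further lemmas. The first two hold for all admissible pairs at once, on the events of Lemmas 3.1 and 3.2.

**LEMMA 4.2.** *Let $(t,[a,b])$ be admissible, with $b-a\ge wL$, and let $|\rho-t|\le n^{-1/4}$. Let $\gamma$ be a geodesic of level $\rho$ whose end values are within $3w$ of those of $\ell_t$. Then $|\gamma-\ell_t|\le w$ on $[a+Cw,b-Cw]$, and $|\gamma-\ell_t|=O(w)$ on $[a,b]$.*

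PROOF. Let $x$ be in the smaller interval, and suppose $\gamma(x)>\ell_t(x)+w$. To the right of $x-cw$, replace $\gamma$ by $\min(\gamma,\ell_t(x)+w/2)$. If $C$ is large, the end values do not change. If $c$ is small, this removes a corner set of area at least $cw^2/2$, on which $\rho-f$ exceeds a constant multiple of $w$. By (3.4) the value increases, which is impossible.

If $\gamma(x)<\ell_t(x)-w$, use instead $\max(\gamma,\ell_t(x)-w/2)$ to the left of $x+cw$. The last assertion follows by monotonicity. ∎

The next lemma prevents a geodesic from making nearly all of its descent on a very small set of abscissae.

**LEMMA 4.3.** *Fix $0<\theta<1/8$. Let $(t,J)$ be admissible with $|J|\ge wL$, and let $\gamma$ be a geodesic of level $t$ with $|\gamma-\ell_t|\le w$. If $n^{-1/2+\theta}\le h\le n^{-1/4-\theta}$, then the set*
$$\{x:\ [x-h,x]\subset J,\ \gamma(x-h)-\gamma(x)\ge hn^{-\theta}\}$$
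*has measure at least $|J|n^{-\theta}$.*

PROOF. Divide $J$ into stretches of length $Cw$, with $C$ so large that the descent of $\gamma$ over each is comparable with its length. Consider an interior stretch. Complete the graph of $\gamma$ by vertical segments and parametrize it by $x-y$.

The horizontal extent of an arc of parameter length $n^{-1/4-\theta/2}$ varies continuously with its starting point. By averaging and continuity, some such arc has horizontal and vertical extents both of order $n^{-1/4-\theta/2}$. Let it lie over the interval $e_0$, of length $h_0$. Redefine $\gamma$ at the two ends of $e_0$ to agree with the ends of the arc. This changes its value by at most $2$.

For a subinterval $e=(a,b]$ of $e_0$, put
$$Q_e=(a,b]\times(\gamma(b),\gamma(a)],\qquad\sigma_e=\sigma(Q_e),$$
and let $A_e$ be the part of $Q_e$ on or below $\gamma$. Up to a bounded error, $A_e$ maximizes $H_t$ among lower subsets of $Q_e$. On these subsets $|H_t-\nu|\le Cw\sigma_e^2\le\sigma_e$. Lemma 3.2, with $\beta=\theta/2$, therefore gives
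$$\nu(A_e)\ge\tfrac12\sigma_eL^{0.7}\qquad\text{if }\sigma_e\ge n^{\theta/2}. \tag{4.2}$$

Bisect $e$ repeatedly, $m=\lfloor L^{0.1}\rfloor$ times, obtaining $k=2^m=n^{o(1)}$ intervals $e'$. Each bisection splits the corresponding set $A$ into two sets of the same kind and one rectangle. By the Cauchy–Schwarz inequality, the sizes of the rectangles produced in any one round have sum at most $\sigma_e$. So (3.1) and (3.2) give
$$\nu(A_e)\le CmL^{0.55}\sigma_e+kL^2+L^4\sum_{e'}(\sigma_{e'}+1).$$
The first term is $O(\sigma_eL^{0.65})$. Comparing with (4.2), we find
$$\sum_{e'}\sigma_{e'}\ge L^{-4}\sigma_e\qquad\text{if }\sigma_e\ge n^{\theta/2}. \tag{4.3}$$

Let $\Lambda_j$ be the sum of the $\sigma_e$ over the division of $e_0$ into $k^j$ equal intervals. By (4.3), $\Lambda_{j+1}\ge L^{-4}(\Lambda_j-k^jn^{\theta/2})$, and hence
$$\Lambda_j\ge L^{-4j}\Lambda_0-k^jn^{\theta/2}.$$
Choose $j$ so that $h'=h_0k^{-j}$ lies in $(h/(2k),h/2]$. Then $j=O(L^{0.9})$, so $L^{4j}=n^{o(1)}$. Moreover, $\Lambda_0\ge cn^{1/2}h_0$ and $k^jn^{\theta/2}\le2kn^{1/2-\theta/2}h_0$. If $d_i$ are the descents over the $k^j$ intervals, it follows that
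$$\sum_i(h'd_i)^{1/2}\ge h_0n^{-o(1)}.$$

The terms with $d_i<hn^{-\theta}$ contribute at most $h_0(2kn^{-\theta})^{1/2}$, which is negligible. Since $\sum d_i\le Ch_0$, the Cauchy–Schwarz inequality shows that the remaining intervals have total length at least $h_0n^{-o(1)}$. Each of them, translated to the right by $h'$, lies in the required set. Summing over alternate stretches gives measure at least $|J|(h_0/w)n^{-o(1)}\ge|J|n^{-\theta}$. ∎

We now measure how strongly the two ends of an interval interact. Let $(t,J)$ be admissible, where $J=[a,b]$ and $|J|\ge wL$. Let $V(u,v)$ be the value of a geodesic of level $t$ from $u$ to $v$. With $u^\pm=\ell_t(a)\pm2w$ and $v^\pm=\ell_t(b)\pm2w$, put
$$\Delta(t,J)=V(u^+,v^+)+V(u^-,v^-)-V(u^+,v^-)-V(u^-,v^+).$$
Taking maxima and minima of paths shows that
$$V(u^+,v)-V(u^-,v)\qquad\text{and}\qquad V(u,v^+)-V(u,v^-) \tag{4.4}$$
are non-decreasing in $v\in[v^-,v^+]$ and $u\in[u^-,u^+]$ respectively. Each has total increase $\Delta(t,J)$.

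**LEMMA 4.4.** *Let $R\ge wL$, $0<\eta\le1/n$ and $D\ge n\eta$. Suppose that $\Delta\le D$ w.o.p. for each admissible pair of length $R$, with uniform probability bounds. Let $(t,J)$ be admissible with $|J|=RL^3$. Then w.o.p., again uniformly, the middle half of $J$ contains an interval $J'$ of length $R$ such that*
$$\int_{J'}|\gamma-\gamma'|\,dx\le L^3D(Rw/n)^{1/2} \tag{4.5}$$
*for all geodesics $\gamma,\gamma'$ on $J$ with constant levels in $((1-\eta)t,(1+\eta)t)$ and end values within $2w$ of those of $\ell_t$.*

PROOF. Take $[a_0,a_0+4R]$ in the middle half of $J$. Put
$$a_i=a_0+iR,\quad u^\pm=\ell_t(a_0)\pm2w,\quad v^\pm=\ell_t(a_3)\pm2w,\quad s_0=L^{-1}(nRw)^{-1/2}.$$
For $0\le s\le s_0$, let $\rho_s$ equal $t(1+s)$ on $(a_1,a_2]$ and $t$ elsewhere. We first bound the distance between extreme geodesics on average over $s$. We then remove the perturbation.

Let $V^\pm(s)$ be the largest value at level $\rho_s$ of a path on $[a_0,a_3]$ from $u^\pm$ to $v^\pm$. This is a sum of three optimal values, one for each subinterval, maximized over the heights at $a_1$ and $a_2$. By Lemma 4.2, those heights may be restricted to within $w$ of $\ell_t$. Only the middle term depends on $s$, and it is the same for both signs. By (4.4), $V^+(s)-V^-(s)$ stays in a fixed interval of length
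$$\Delta(t,[a_0,a_1])+\Delta(t,[a_2,a_3]),$$
which is at most $2D$ w.o.p.

Now use the level $(1\mp\eta)\rho_s$ in $V^\pm(s)$, and let $\gamma_s^\pm$ be corresponding geodesics. This changes $V^\pm(s)$ by $O(n\eta)$. The new values are convex in $s$, with derivatives
$$-nt(1\mp\eta)\int_{a_1}^{a_2}\gamma_s^\pm\,dx$$
for almost every $s$. By (4.1), $\gamma_s^+\ge\gamma_s^-$ almost everywhere. Integrating the difference of the derivatives gives, w.o.p.,
$$\int_0^{s_0}\int_{a_1}^{a_2}|\gamma_s^+-\gamma_s^-|\,dx\,ds\le CD/n. \tag{4.6}$$
So the inner integral is at most $L^2D(Rw/n)^{1/2}$, except for a proportion $O(1/L)$ of the values of $s$.

Say that a point configuration has property $G_s$ if, on $[a_0,a_3+sR]$, it has geodesics from $u^\pm$ to $v^\pm$, of constant levels $(1\mp\eta)t$, which satisfy (4.5) with $J'=[a_1,a_2]$.

Let $N_s$ be the image of $N$ under the horizontal stretch
$$x\mapsto a_0+t^{-1}\int_{a_0}^x\rho_s.$$
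The stretch carries geodesics of $N$ of level $(1\mp\eta)\rho_s$ to geodesics of $N_s$ of level $(1\mp\eta)t$. It multiplies the inner integral in (4.6) by $1+s$. By Fubini's theorem, there is a non-random $s\le s_0$ for which $N_s$ has property $G_s$ with probability $1-o(1)$.

Since $sR=o(w)$, Lemma 4.2 shows that w.o.p. all geodesics with the levels and ends specified in $G_s$, for both $N$ and $N_s$, lie in the strip
$$S=\{(x,y):a_0\le x\le a_3+sR,\ |y-\ell_t(x)|\le Cw\}.$$
On this event, $G_s$ is unchanged if all competing paths are required to lie in $S$. The restricted property depends only on the points in $S$. There the intensity of $N_s$ is $nf\cdot(1+O(s))$. By (3.5), the restrictions of $N$ and $N_s$ to $S$ have total variation distance at most $Cs(nRw)^{1/2}=O(1/L)$. Hence $N$ itself has property $G_s$ with probability at least $1/2$.

This last event depends only on the observations with abscissae in $[a_0,a_0+4R]$. The middle half of $J$ contains at least $L^2$ disjoint intervals of that length. By independence, the event occurs for one of them w.o.p.

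For that interval, Lemma 4.2 puts the heights of $\gamma$ and $\gamma'$ in $[u^-,u^+]$ at $a_0$, and in $[v^-,v^+]$ at $a_3+sR$. By (4.1), both paths lie almost everywhere between the two geodesics of $G_s$. This proves (4.5). ∎

PROOF OF 4.1. We first bound $\Delta(t,J)$ by the gap between two geodesics at a single point. Let $\gamma^\pm$ be geodesics on $J=[a,b]$ from $u^\pm$ to $v^\pm$. Taking their maximum and minimum, we may assume $\gamma^+\ge\gamma^-$. Suppose that $[x-h,x]$ lies in the middle half of $J$, that $h\le Cw$, and that
$$\gamma^+(x)-\gamma^-(x)\le g,\qquad\gamma^-(x-h)\ge\gamma^+(x). \tag{4.7}$$

Form two new paths. The first is $\gamma^+$ on $[a,x]$ and $\gamma^-$ afterwards, and runs from $u^+$ to $v^-$. The second is $\max(\gamma^-,\gamma^+(x))$ on $[a,x]$ and $\gamma^+$ afterwards, and runs from $u^-$ to $v^+$. Their total value is that of $\gamma^+$ and $\gamma^-$ plus $H_t(B)$, where
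$$B=\{(x',y):x-h<x'\le x,\ \gamma^-(x')<y\le\gamma^+(x)\}.$$
This is a corner set of area at most $hg$, on which $|f-t|\le Cw$. Since $\Delta\le-H_t(B)$, we have
$$\Delta(t,J)\le\min\big\{Cnhg,\ L^4((nhg)^{1/2}+1)+Cnwhg\big\}. \tag{4.8}$$

Fix $\kappa>2$, and put
$$\theta=\delta/10,\qquad\eta=n^{-\kappa-1},\qquad R_j=n^{-1/4+8\theta}L^{3j},\qquad D_j=n^{1/4-j\theta}L^{13}.$$
Let $m$ be the first index with $D_m<n^{-\kappa}$. It is bounded in $n$. We show by induction on $j\le m$ that $\Delta(t,J)\le D_j$ w.o.p., uniformly over admissible pairs with $|J|=R_j$.

For $j=0$, Lemma 4.2 gives (4.7) at the midpoint of $J$, with $g=2w$ and $h=Cw$. Then (4.8) gives the claim.

Assume the claim for some $j<m$, and let $|J|=R_{j+1}$. Lemma 4.4 supplies an interval $J'$ of length $R_j$ on which (4.5) holds for $\gamma^\pm$. Put
$$g=D_jn^{-1/2-5\theta/2},\qquad h=n^\theta\max(g,n^{-1/2}).$$
This $h$ is in the range of Lemma 4.3, which we apply to $\gamma^-$ on $J'$. It gives a set of measure at least $R_jn^{-\theta}$ on which $\gamma^-(x-h)-\gamma^-(x)\ge g$. By (4.5), some point of that set has
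$$\gamma^+(x)-\gamma^-(x)\le n^\theta L^3D_j\{w/(nR_j)\}^{1/2}\le g.$$
Thus (4.7) holds. If $g<n^{-1/2}$, use the first bound in (4.8). Otherwise use the second, noting that $n^{1/2}wh\le1$. In both cases
$$\Delta(t,J)\le Cn^{1/2+\theta}g=CD_jn^{-3\theta/2}\le D_{j+1}.$$
This completes the induction.

Apply Lemma 4.4 once more, with $R=R_m$ and $D=n^{-\kappa}$. Its conclusion holds w.o.p. simultaneously for the polynomially many pairs in which $t$ is a multiple of $n^{-\kappa-2}$ and $J$ has length $R_{m+1}$ and begins at a multiple of $1/n$. Here we use a slightly larger compact set in place of $K'$.

Every interval in Lemma 4.1 contains one of these intervals, and its level is within relative distance $\eta$ of one of these levels. So the two geodesics of that lemma satisfy
$$\int_{J'}|\gamma-\gamma'|\,dx<|J'|n^{-\kappa}$$
on some interval $J'$ at distance at least $R_{m+1}/4$ from the ends. Almost everywhere on $J'$, both heights are ordinates of observations, and both exceed a positive constant.

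The marginal density of the ordinates is bounded in that range. So, outside a single event of probability $O(n^{2-\kappa})$, distinct ordinates there differ by more than $n^{-\kappa}$. The two geodesics must then be equal somewhere in $J'$. Since $\kappa$ is arbitrary, the lemma follows. ∎

## 5. Proofs of agreement

PROOF OF 2.1 AND 2.2 (i). Fix $z=(x_0,y_0)\in K$. Let $g$ and $g'$ be any two of the estimates being compared, and put $A=[g\ge t]$ and $A'=[g'\ge t]$. We show, for every $t>0$, that $z\in A$ if and only if $z\in A'$. Lemma 3.3 settles this when $|t-f(z)|>w/L$.

Otherwise, put $r=n^{-1/4+\delta/2}$. The pair $(t,[x_0-2r,x_0+2r])$ is admissible, and its level curve stays within $O(r)=o(r_n)$ of $z$. On this interval let
$$\gamma(x)=\max\{y:(x,y)\in A\},$$
and define $\gamma'$ likewise from $A'$. By Lemma 3.3, both are within $w/2$ of $\ell_t$.

For $a<b$ in the interval, put $P=(a,b]\times(\gamma(b),\gamma(a)]$. The set $A$ contains $(a,\gamma(a))$ and $(b,\gamma(b))$. Every point of $A$ with $x>a$ and $y>\gamma(b)$ lies in $P$. Consequently, replacing $A\cap P$ by any lower Borel subset of $P$ leaves a set in the same lattice. So $A\cap P$ maximizes $H_t$ among these subsets, and $\gamma$ is a geodesic of level $t$. The same reasoning applies to $\gamma'$.

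By Lemma 4.1, with $\delta/2$ in place of $\delta$, we can choose $a<x_0<b$ with $\gamma(a)=\gamma'(a)$ and $\gamma(b)=\gamma'(b)$. The rectangle $P$ is then the same for both estimates. Replacing $A\cap P$ by $A'\cap P$ gives another maximizer. Hence $A$ contains every observation in $A'\cap P$.

Suppose $z\in A'$. If $y_0\le\gamma(b)$, then $z\in A$. If not, there is an observation $Z_i\in A'$ with $Z_i\ge z$ coordinatewise. It lies in $P$, hence in $A$, and again $z\in A$. The converse is symmetric. This proves Theorems 2.1 (i) and 2.2 (i).

For Theorem 2.1 (ii), take $t=f_n^*(z)$, $A=[f_n^*\ge t]$ and $A'=[f_n^*>t]$. The set $A'$ maximizes $H_{t'}$ for all $t'$ slightly larger than $t$, so it maximizes $H_t$ as well. As before, the two boundaries meet on each side of $x_0$, within distance $2r$. The component of $A\setminus A'$ containing $z$ is enclosed between them. Its diameter is $O(r)$, which is less than $r_n$. ∎

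PROOF OF 2.2 (ii). Here the sample size is fixed. By part (i), it suffices to show that the modal square of $\hat f_n$ lies in $Q(0,\varepsilon')$. All candidate squares, and the support of $f$, lie in a fixed compact rectangle $B$. Put
$$\hat e_I(t)=n^{-1}\max_{A\in\mathscr L(I)}H_t(A),\qquad e_I(t)=\sup_{A\in\mathscr L(I)}\{F(A)-t\lambda(A)\}.$$

Both lie in $[1-t\lambda(B),1]$. For squares of side at least $1/n$, both vanish when $t\ge n^2$. We may restrict $A$ to subsets of $B$, and each such $A$ is a union of four corner sets. So (3.2) gives $|\hat e_I-e_I|\le CL^4n^{-1/2}$. By (2.1), the largest mean log likelihood with modal square $I$ is a constant minus $\Psi(I)$, up to a uniform $o(1)$, where
$$\Psi(I)=\int_0^\infty\Big\{\int(f-t)^+d\lambda-e_I(t)\Big\}\frac{dt}t.$$

Let $I_0$ be the square of side $\varepsilon_n$ centered at $0$. The vector sum $[f>t]+I_0$ belongs to $\mathscr L(I_0)$. Its area exceeds that of $[f>t]$ by at most $C\varepsilon_n$, because horizontal and vertical sections are intervals. Thus $\Psi(I_0)\le C\varepsilon_n$.

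If $m\ne0$, then $f$ is not unimodal at $m$. By continuity there are discs $D_1,D_2$ such that $\sup_{D_1}f<\inf_{D_2}f$ and $D_1\subset[\{m\},z]$ for all $z\in D_2$. Every set in $\mathscr L(\{m\})$ either contains $D_1$ or misses $D_2$. It follows that $\Psi(\{m\})>0$.

By continuity of translation in $L_1$ and dominated convergence, $\Psi(\{m\})$ is continuous on $B$. It is therefore at least some $c_0>0$ outside $Q(0,\varepsilon')$. Since $\Psi(I)\ge\Psi(\{m\})$ for $m\in I$, it is enough to choose $\varepsilon''$ with $C\varepsilon''<c_0/2$. ∎

## 6. Asymptotic distribution

Under the conditions of Theorem 2.2 (ii), any statistic computed from the restriction of $\hat f_n$ to $K$ is eventually equal to the same statistic computed from $f_n^*$. Locality allows us to find a limit law for the integrated error of both.

**THEOREM 6.1.** *Let $f$ be bounded and unimodal at $M$, let $K\subset U$ be a compact rectangle of positive area, and let $1<p\le2$. There are constants $a_n$ and $b_n=n^{-(p+1)/4+o(1)}$ such that*
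$$b_n^{-1}\Big(\int_K|f_n^*-f|^p\,d\lambda-a_n\Big)$$
*converges in law to the standard normal distribution. Under the conditions of Theorem 2.2 (ii), the same holds for $\hat f_n$, with the same constants.*

PROOF. We begin with the Poisson process. Fix $0<\delta<1/40$ and put
$$r=n^{-1/4+\delta},\qquad\phi_z(y)=\min(|y-f(z)|,w)^p,\qquad\xi_z=\phi_z\big(f_n^{Q(z,r)}(z)\big),\qquad T=\int_K\xi_z\,dz.$$
By Theorem 2.1 and Lemma 3.3, $T$ equals the integrated error w.o.p. Let $a_n$ and $\tau_n^2$ be the mean and variance of $\int_K\phi_z(f_n^*(z))\,dz$. These do not depend on $\delta$, and they differ from those of $T$ by less than any power of $n$. Since $\xi_z$ depends only on the points in $Q(z,r)$,
$$\operatorname{Var}T\le Cr^2w^{2p}. \tag{6.1}$$

For a lower bound, let $s=n^{-3/8}$. Let $\psi_z(\pm s)$ be the mean of $\xi_z$ when the intensity is $(1\pm s)nf$. Dilate this process about $z$ by the factor $(1\pm s)^{1/2}$. The local estimate at $z$ is divided by $1\pm s$, and the intensity on the dilated square becomes $nf\cdot(1+O(sr))$. By (3.5) and Theorem 2.1, applied with $\delta/2$,
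$$\psi_z(\pm s)=E\phi_z\big((1\pm s)f_n^*(z)\big)+O(w^psn^{2\delta}).$$

We have $s=o(w)$, and $|f_n^*(z)-f(z)|\le w/L$ w.o.p. On $[-w,w]$, a second difference of $|y|^p$ with step $h$ is at least $cw^{p-2}h^2$. Since $w^2n^{2\delta}=o(s)$, we obtain, uniformly on $K$,
$$\psi_z(s)+\psi_z(-s)-2E\xi_z\ge cw^{p-2}s^2. \tag{6.2}$$

Choose at least $cR^{-2}$ disjoint squares $B_i\subset K$ of side $R=rn^{3\delta}$. For a set $B$, put
$$G(B)=(1+s)^{N(B)}e^{-snF(B)}+(1-s)^{N(B)}e^{snF(B)}-2.$$
The first two terms are the likelihood ratios for multiplying the intensity on $B$ by $1\pm s$. The $G(B_i)$ are independent and centered. For $B\subset B_i$,
$$\operatorname{Var}G(B)=4\cosh(s^2nF(B))-4\le C\{s^2n\lambda(B)\}^2.$$

If $Q(z,r)\subset B_i$, then $\operatorname{Cov}(\xi_z,G(B_i))$ is the left side of (6.2). If the two squares are disjoint, the covariance is zero. The remaining $z$ fill an area $O(Rr)$. For these $z$, conditioning on the points in $Q(z,r)$ replaces $G(B_i)$ by $G(B_i\cap Q(z,r))$, so the covariance is $O(w^ps^2nr^2)$. Since $(r/R)w^2nr^2\to0$,
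$$\operatorname{Cov}(T,G(B_i))\ge cR^2w^{p-2}s^2.$$
Bessel's inequality now gives
$$\operatorname{Var}T\ge cw^{2p-4}n^{-2}R^{-2}=n^{-(p+1)/2-8\delta+o(1)}.$$
As $\delta$ is arbitrarily small, this and (6.1) show that
$$\tau_n=n^{-(p+1)/4+o(1)}. \tag{6.3}$$

Let $K_1\subset U$ be a compact rectangle with $K$ in its interior. Then $q=F(K_1)<1$. Put
$$T'=(T-ET)/\tau_n,\qquad W=(N(K_1)-nq)/(nq)^{1/2},$$
and let $\rho_n$ be their correlation. Divide the plane into cells of side $r$. Any fixed linear combination of $T'$ and $W$ is a sum of $O(r^{-2})$ centered terms, with a dependency graph of bounded degree. The number of terms times their largest third absolute moment is at most
$$Cr^{-2}\{(r^2w^p/\tau_n)^3+r^3\},$$
which tends to zero by (6.3).

For such a sum, standardized to variance one, the Kolmogorov distance to the normal law is at most a constant times this product ([5], Theorem 2.7). Hence, along any subsequence on which $\rho_n\to\rho$, the pair $(T',W)$ converges to a normal pair with unit variances and correlation $\rho$.

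We return to the sample of size $n$. Its restriction to $K_1$ has, relative to the Poisson process, the likelihood ratio
$$\pi_{n(1-q)}(n-N(K_1))\,/\,\pi_n(n),$$
where $\pi_\mu$ is the Poisson probability function with mean $\mu$. By Stirling's formula, this ratio is bounded and equals
$$(1-q)^{-1/2}\exp\{-qW^2/(2(1-q))\}+o(1).$$
Weighting the normal limit by this function changes the variance of $W$ to $1-q$, and it leaves the conditional law of $T'$ given $W$ unchanged. So $T'$ has a centered normal limit with variance $1-q\rho^2$. The theorem follows with $b_n=\tau_n(1-q\rho_n^2)^{1/2}$. ∎

**COROLLARY 6.1.** *If $K$ has an interior point and $0<\delta<1/4$, then Theorem 2.1 (i) is false with $r_n=n^{-1/4-\delta}$.*

PROOF. We may take $K$ to be a rectangle. If the assertion held, it would hold for the Poisson process with radius $2r_n$, since the Poisson count lies between $n/2$ and $2n$ w.o.p. Then (6.1) would give $\tau_n\le n^{-(p+1)/4-\delta+o(1)}$, contrary to (6.3). ∎

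Finally, we note what is left open. We have not identified $a_n$, or the factor $n^{o(1)}$ in $b_n$, and (6.2) does not cover $p=1$. The proof of Lemma 4.1 uses the fact that level sets are bounded by curves, and it does not decide whether exact agreement holds in three or more dimensions.
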